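# Monotone Fixed Points and Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming and linear complementarity were extended to oriented matroids in order to isolate what a pivoting algorithm needs. We show that these abstractions contain a large class of nonlinear problems. Let $\Phi$ be any order-preserving map of $\{0,\ldots,N\}^d$ into itself which is nonexpansive in the maximum norm, given by an evaluation oracle. We construct an oriented matroid with $O(d^2\log N)$ elements such that $d$ oriented matroid programs on it yield the greatest fixed point of $\Phi$. Each of its basis signs is computed in polynomial time from at most $d$ values of $\Phi$. We also prove that the complementarity problem of Fukuda and Terlaky for a sufficient oriented matroid, with a given complementary basis, reduces in polynomial time to the P-matroid case. Thus a polynomial-time algorithm for any of these abstract problems, or for unique sink orientations, would compute all such fixed points in polynomial time. In particular, it would approximate the values of Shapley's discounted stochastic games to exponential precision. The results are reductions, not unconditional lower bounds.

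## 1 Introduction

Let $\Omega=\{0,1,\ldots,N\}^d$, where $N\geq 2$. The *monotone fixed point problem* is to find the greatest fixed point $\hat x$ of a map $\Phi:\Omega\to\Omega$ satisfying

$$x\leq y\ \Longrightarrow\ \Phi(x)\leq\Phi(y),\qquad \|\Phi(x)-\Phi(y)\|_\infty\leq\|x-y\|_\infty . \tag{1.1}$$

The point $\hat x$ exists by Tarski's theorem [19]. The map is given by an evaluation oracle, and nothing beyond (1.1) is assumed. These two conditions are the usual properties of a dynamic programming operator. After rounding, they cover Shapley's stochastic games [18] and all the monotone contractions studied by Batziou, Fearnley, Gordon, Mehta and Savani [4]. We know of no algorithm for the problem whose running time is polynomial in $d$ and $\log N$.

Oriented matroid programming was introduced by Bland [7], and the oriented matroid complementarity problem (OMCP) by Todd [20]. Fukuda and Terlaky [12] showed that sufficiency, a condition on signs alone, gives a duality theorem for the OMCP and makes the criss-cross method finite. Their bound on the number of iterations is exponential. Anyone who hopes to derive a polynomial algorithm from the same axioms needs to know what else that algorithm would solve.

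The closest earlier answers concern realizable oriented matroids. Schewe [17] and Allamigeon, Benchimol, Gaubert and Joswig [1] encoded mean payoff games as linear programs with very large or non-Archimedean coefficients. Simple stochastic games [13] and, recently, the ARRIVAL problem [15] have been reduced to linear complementarity with P-matrices. In each case the problem has an explicit piecewise linear description, which is written into a matrix. A map satisfying (1.1) has, in general, no short description of any kind.

This paper contains two results. The first is that every monotone fixed point problem can be written as $d$ oriented matroid programs of size $O(d^2\log N)$. We start from a linear system in which $d$ rows have unknown coefficients. Every determinant of the system asks at most one question about each unknown row, namely its sign at one point, and we let $\Phi$ answer. No linear rows need give all these answers at once. However, the answers that occur in a single three-term Grassmann–Plücker relation, circuit or cocircuit can always be given by linear rows, and this is enough.

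The second result is that the OMCP for sufficient oriented matroids is no harder than for P-matroids. The latter reduces to finding the sink of a unique sink orientation, by Klaus [16] and Borzechowski and Weber [8]. We therefore extend to all oriented matroids the reduction of linear programming to unique sink orientations due to Gärtner and Schurr [14], and we obtain such a reduction for monotone contractions.

Several ingredients are borrowed. Non-Archimedean coefficients are used as in [1, 17]. Repeated folding is used to obtain small linear systems, as by Ben-Tal and Nemirovski [5]. Bending hyperplanes at the points of a grid is a standard source of nonrealizable oriented matroids [6, Section 7.4], and oriented matroids were built from dominant terms of determinants by Celaya, Loho and Yuen [9]. The second result is a combinatorial form of the classical regularization $A\mapsto A+\varepsilon I$.

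## 2 Embedding Theorem

We follow the terminology of [6]. An oriented matroid $M$ of rank $r$ on $E$ is given by its *chirotope*, an alternating map $\chi:E^r\to\{+,0,-\}$, and algorithms have oracle access to $\chi$. If $E$ is the set of rows of a matrix of full column rank, then $\chi$ gives the signs of the maximal minors. The *vectors* are then the signs of linear dependencies among the rows, and the *covectors* are the signs of the values of the rows at a point. Those of minimal nonempty support are the *circuits* and the *cocircuits*.

In any oriented matroid, every cocircuit $Y$ and every circuit $X$ is, up to sign, of the form

$$Y_e=\chi(A,e),\qquad X_{e_k}=(-1)^k\chi(e_0,\ldots,e_{k-1},e_{k+1},\ldots,e_r), \tag{2.2}$$

where $A$ has $r-1$ elements and $X$ is zero outside $\{e_0,\ldots,e_r\}$.

An *oriented matroid program* is a triple $(M,g,f)$, where some basis contains $g$ but not $f$. The elements of $E_0=E\setminus\{g,f\}$ are the *constraints*. In the linear case, one maximizes the row $f$ while the row $g$ equals $1$ and the constraints are nonnegative.

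Let $B$ be a basis with $g\in B$ and $f\notin B$. Let $Y$ be the cocircuit vanishing on $B\setminus\{g\}$ with $Y_g=+$, and let $X$ be the circuit in $B\cup\{f\}$ with $X_f=+$. The basis is *optimal* if both $X$ and $Y$ are nonnegative on $E_0$. By Bland's duality theorem ([7], [6, Chapter 10]), an optimal basis exists unless there is

$$\text{a circuit } X\geq0 \text{ with } X_g=+,\ X_f=0,\quad\text{or a cocircuit } Y\geq 0 \text{ with } Y_f=+,\ Y_g=0. \tag{2.3}$$

**Theorem 2.1 (Embedding Theorem) :** *Let $\Phi:\Omega\to\Omega$ satisfy (1.1). There is an oriented matroid $M_\Phi$ with $O(d^2\log N)$ elements, among them $g,f_1,\ldots,f_d$, such that:*

(a) *each value of its chirotope can be computed in time polynomial in $d$ and $\log N$, with at most $d$ evaluations of $\Phi$;*

(b) *each program $(M_\Phi,g,f_j)$ has an optimal basis, and $\hat x_j$ can be computed in polynomial time from any optimal basis.*

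The complementarity problems in the next statement are defined in Section 5. A *unique sink orientation* is an orientation of a cube in which every face has exactly one sink. It is given by an oracle for the edges at a vertex.

**Corollary 2.2.** *The monotone fixed point problem reduces in polynomial time to $d$ instances, of size $O(d^2\log N)$, of any one of the following problems:*

(a) *oriented matroid programming;*

(b) *the OMCP for sufficient oriented matroids;*

(c) *the OMCP for P-matroids;*

(d) *finding the sink of a unique sink orientation, the size being the dimension.*

*The oracles of these instances can be simulated in polynomial time from the oracle for $\Phi$.*

As an example, let $\varphi:[0,1]^d\to[0,1]^d$ be order-preserving and nonexpansive, and suppose that it can be evaluated exactly at rational points. Then $\Phi(y)=\lfloor N\varphi(y/N)\rfloor$ satisfies (1.1), and

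$$\|\varphi(\hat x/N)-\hat x/N\|_\infty<1/N .$$

If $\varphi$ is a contraction with factor $1-\delta$, then $\hat x/N$ is within $1/(\delta N)$ of its fixed point. After normalization of the rewards, the Shapley operator of a discounted stochastic game with rational data is such a contraction, and it is evaluated by solving $d$ matrix games. Hence a polynomial-time algorithm for any of (a)–(d) would approximate the values of the game within $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

We construct $M_\Phi$ in the next section and prove Theorem 2.1 in Section 4.

## 3 Oriented Matroids and Gates

For $j\in\{1,\ldots,d\}$ let $I_j=\{0,\ldots,d\}\setminus\{j\}$. Take indeterminates in the order

$$t,\quad \text{all }\sigma_{ji},\quad \text{all }\theta_{ji},\quad s,\quad \rho\qquad(1\leq j\leq d,\ i\in I_j).$$

Let $\mathbb F$ be the field of rational functions in them over $\mathbb Q$. We order $\mathbb F$ so that each indeterminate exceeds all rational functions of the later ones. The sign of a polynomial is then the sign of its lexicographically leading term.

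We call $t,\sigma_{ji},\theta_{ji}$ the *large* indeterminates, and put $K=\mathbb Q(s,\rho)$ and $T_{ji}=t\theta_{ji}$. For positive $x,y\in\mathbb F$, we write $x\ll y$ if $y/x$ exceeds every element of $K$. The exponents of $t$ and $s$ in the leading term are denoted by $\deg_t$ and $\deg_s$. Note that $\deg_t$ is nondecreasing on the positive elements of $\mathbb F$, and $\deg_s$ is nondecreasing on those of $K$.

### Meters

We first need a small linear system which converts a power of $T=T_{ji}$ into the same power of $s$. Let $\ell=\lceil\log_2(2N+2)\rceil$. Given $a,b>0$, put $a_\ell=a$ and $b_\ell=b$. For $1\leq k\leq\ell$, writing $c=2^{k-1}$, define

$$\begin{aligned}
a_{k-1}&=\min(a_k,\ T^{c}b_k), & V_k&=\min\big(T^{c}s^{1-2c}U_{k-1},\ \max(V_{k-1},\ s^{-c}a_k)\big),\\
b_{k-1}&=\max(b_k,\ T^{-c}a_k), & U_k&=\max\big(T^{-c}s^{2c-1}V_{k-1},\ \min(U_{k-1},\ s^{c}b_k)\big),
\end{aligned} \tag{3.4}$$

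where $V_0=a_0$ and $U_0=b_0$.

This computation has $6\ell$ operations. We introduce a variable $y$ for the result of each one, with the following *operation rows*:

$$\begin{array}{ll}
\alpha y'-y\geq0,\quad \beta y''-y\geq0,\quad y\geq 0 &\text{ for } y=\min(\alpha y',\beta y''),\\
\alpha y'+\beta y''-y\geq0,\quad y\geq0&\text{ for } y=\max(\alpha y',\beta y'').
\end{array}$$

We also add the two *range rows*

$$a-b\geq0,\qquad T^{2^\ell-1}b-a\geq0 .$$

The resulting system is called a *meter*. Its *output* $u$ is the variable of $U_\ell$.

Now take variables $x_0,\ldots,x_d$. For each $j\geq1$ and $i\in I_j$, take a meter $(j,i)$, with its own operation variables, with output $u_{ji}$, and with

$$T=T_{ji},\qquad a=\sigma_{ji}T_{ji}^{N}x_i,\qquad b=x_j. \tag{3.5}$$

To prevent cancellations, consider all the rows that involve at least two variables. Number all their nonzero coefficients in one sequence, and multiply the $k$-th coefficient by $\rho^{2^k}$. From now on the meters are understood in this perturbed form.

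**Lemma 3.1.** *For $a,b>0$, the operation rows of a meter admit a largest output $u(a,b)$, which is nondecreasing in $a$. There is a power $\kappa$ of $\rho$, common to all meters, with the following property. If $m$ is an integer with $0\leq m<2^\ell$ and $T^m\ll a/b\ll T^{m+1}$, then*

$$\kappa^{-1}s^mb\leq u(a,b)\leq\kappa s^mb .$$

**Proof.** Each variable is bounded above by increasing functions of the variables computed before it. So the largest output is obtained by making each variable in turn as large as possible, and it is nondecreasing in $a$. A sum of two positive numbers is within a factor $2<\rho$ of their maximum. Hence $u(a,b)$ is within a factor $\kappa$ of $U_\ell$, for a fixed power $\kappa$ of $\rho$.

We claim that $0\leq m<2^k$ and $T^m\ll a_k/b_k\ll T^{m+1}$ imply

$$V_k=s^{-m}a_k,\qquad U_k=s^mb_k .$$

This is clear for $k=0$. For $k\geq1$ we use induction.

*Case 1: $m<c$.* Here $a_k\ll T^cb_k$, so $a_{k-1}=a_k$ and $b_{k-1}=b_k$. Thus $V_{k-1}=s^{-m}a_k$ and $U_{k-1}=s^mb_k$. In (3.4), the first argument of $V_k$ is $\gg a_k$ and the first argument of $U_k$ is $\ll b_k$. The second arguments have the claimed values.

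*Case 2: $m\geq c$.* Here $a_{k-1}=T^cb_k$ and $b_{k-1}=T^{-c}a_k$, and the induction hypothesis applies with $m'=2c-1-m$. The first arguments of $V_k$ and $U_k$ are therefore $s^{-m}a_k$ and $s^mb_k$. The second arguments are at least $s^{-c}a_k$ and at most $s^cb_k$, respectively, so they do not change the result. ∎

### The determinants

Let $E$ consist of the rows of all meters, the rows $g=x_0$ and $f_j=x_j$ for $1\leq j\leq d$, and the $d$ *gates*

$$\gamma_j=c_jx_j+\sum_{i\in I_j}\lambda_{ji}u_{ji}.$$

Here $c_j$ and $\lambda_{ji}$ are new indeterminates. We have $|E|=O(d^2\log N)$. Every variable occurs as a row, so the rank $r$ equals the number of variables. For $p\in K^{I_j}$ put

$$L_j(p)=c_j+\sum_{i\in I_j}\lambda_{ji}p_i .$$

For an $r$-tuple $B$ of rows, the determinant $\Delta(B)$ is a Laurent polynomial in the large indeterminates, with coefficients in $K[c,\lambda]$. If it is nonzero, we call $B$ a *basis*, and we denote by $\Lambda(B)$ the coefficient of its leading large monomial.

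**Lemma 3.2.** *For each basis $B$, the polynomial $\Lambda(B)$ is a nonzero constant $\omega(B)\in K$ times one factor for each gate $\gamma_j$ in $B$. This factor is either a single $\lambda_{ji}$, or $L_j(p)$ for a point $p\in K^{I_j}$.*

In the second case we write $p=p_j(B)$, and call it the *point of $B$ at gate $j$*.

**Proof.** Regard $f_j$ as a row of meter $(j,0)$. After multiplying $g$ by $\sigma_{10}$, which does not affect the statement, regard it as a row of meter $(1,0)$. Let *block $j$* consist of $\gamma_j$ and the meters $(j,i)$, $i\in I_j$.

Only the columns $x_0,\ldots,x_d$ are shared between blocks. Laplace expansion gives

$$\Delta(B)=\sum_{\pi}\pm\prod_{j=1}^dD_j(\pi). \tag{3.6}$$

Here $\pi$ assigns each shared column to a block. The minor $D_j(\pi)$ uses the rows of $B$ in block $j$, the operation variables of that block, and the shared columns assigned to it. Only assignments making all these submatrices square occur.

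By (3.5), the indeterminates $\sigma$ occur in the term of $\pi$ only through the factor $\prod_{i:\pi(i)\neq i}\sigma_{\pi(i),i}$, and this factor determines $\pi$. Thus the leading large monomial of $\Delta(B)$ comes from a single term. It remains to examine a nonzero $D_j=D_j(\pi)$.

If $\gamma_j\notin B$, then $D_j$ is free of $c$ and $\lambda$. Otherwise, expansion along the gate gives

$$D_j=w_*c_j+\sum_{i\in I_j}w_i\lambda_{ji}. \tag{3.7}$$

The cofactor vector $w$ spans the kernel of the other rows of $D_j$. Its entries at $x_j$ and $u_{ji}$ are $w_*$ and $w_i$, where $w_*=0$ if $x_j$ is not a column of $D_j$. The meters of block $j$ share no column except $x_j$.

*Case 1: $w_*=0$.* The part of $w$ in each meter is itself in the kernel. Since the kernel has dimension one, only one part is nonzero. So $D_j$ is a multiple of a single $\lambda_{ji}$.

*Case 2: $w_*\neq0$.* The part of $w/w_*$ in meter $(j,i)$ is the unique solution of the chosen rows of that meter with $x_j=1$. After rescaling the column $x_i$, these rows have coefficients in $K(T_{ji})$. Hence $w_i/w_*\in K(T_{ji})$. When it is nonzero, its leading large monomial is $T_{ji}^{n_i}$ for an integer $n_i$.

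If no $n_i$ is positive, the leading coefficient of $D_j$ is a multiple of some $L_j(p)$. Otherwise the largest $T_{ji}^{n_i}$ is attained for exactly one $i$, because the $\theta_{ji}$ are distinct. The leading coefficient is then a multiple of that $\lambda_{ji}$. ∎

Call two points *aligned* if they differ in at most one coordinate. The following lemma is the reason why monotonicity can replace linearity.

**Lemma 3.3.** *If two bases differ by one exchange and both have a point at gate $j$, then these points are aligned.*

**Proof.** Write the bases as $(A,\gamma_j,e)$ and $(A,\gamma_j,e')$, with points $p\neq p'$. Put $[y,z]=\Delta(A,y,z)$. The Grassmann–Plücker identity gives

$$[\gamma_j,f_j]\,[e,e']=[\gamma_j,e]\,[f_j,e']-[\gamma_j,e']\,[f_j,e]. \tag{3.8}$$

The leading coefficients of $[\gamma_j,e]$ and $[\gamma_j,e']$ are $PL_j(p)$ and $P'L_j(p')$, where $P$ and $P'$ do not involve the coefficients of $\gamma_j$. Now $[f_j,e]$ is the coefficient of $c_j$ in $[\gamma_j,e]$. It therefore has the same leading large monomial, with coefficient $P$. The same argument applies to $e'$. Hence the right side of (3.8) has the nonzero leading coefficient

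$$PP'\sum_{i\in I_j}\lambda_{ji}(p_i-p'_i).$$

On the left side, $[e,e']$ does not involve the coefficients of $\gamma_j$, and $[\gamma_j,f_j]$ does not involve $c_j$. By Lemma 3.2, only one $\lambda_{ji}$ occurs in the leading coefficient. Thus $p-p'$ has only one nonzero coordinate. ∎

### The signs

So far $\Phi$ has not been used. Extend it to $\mathbb Z^d$ by first truncating each coordinate to $[0,N]$. The extension still satisfies (1.1).

Define a nondecreasing function $\mu:K\to\mathbb Z$ by $\mu(z)=\max(0,\deg_sz)$ for $z>0$, and $\mu(z)=0$ otherwise. For $p\in K^{I_j}$, let $y\in\mathbb Z^d$ be the unique solution of

$$\mu(p_i)=N+y_i-y_j\qquad(i\in I_j),\qquad\text{where } y_0=0. \tag{3.9}$$

Put $h_j(p)=+$ if $y_j\leq\Phi_j(y)$, and $h_j(p)=-$ otherwise.

The function $h_j$ is nondecreasing in each coordinate. Indeed, raising $\mu(p_i)$ with $i\neq0$ raises only $y_i$. Raising $\mu(p_0)$ by one lowers all of $y_1,\ldots,y_d$ by one, and so it lowers $\Phi_j(y)$ by at most one.

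We now define $\chi(B)=0$ if $\Delta(B)=0$, and otherwise

$$\chi(B)=\operatorname{sign}\omega(B)\cdot\prod_jh_j(p_j(B)), \tag{3.10}$$

where the product runs over the gates at which $B$ has a point.

A *model* is a choice of values $c_j,\lambda_{ji}\in K$ with all $\lambda_{ji}>0$. It turns $E$ into a matrix over $\mathbb F$. A model *fits* a point $p$ at gate $j$ if $L_j(p)$ has the sign $h_j(p)$. It *fits* $B$ if it fits all points of $B$. In that case the determinant of $B$ in the model has the sign $\chi(B)$, and for a basis it has the same $\deg_t$ as $\Delta(B)$.

**Lemma 3.4.** *The coefficients of gate $j$ can be chosen to fit all points of a finite set $Q$ in each of the following cases:*

(1) *all points of $Q$, with at most one exception, are pairwise aligned;*

(2) *$Q$ is contained in the four corners of an axis-parallel rectangle.*

**Proof.** It suffices to find nonnegative slopes $\lambda_{ji}$, since the required inequalities are strict and finitely many.

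(1) Pairwise aligned points lie on one axis-parallel line, say in direction $i$. Let $q$ be the remaining point, or any point of $Q$ if none remains. By reversing the order and all signs if necessary, we may assume $h_j(q)=+$.

If $h_j$ is positive on all of $Q$, take the constant $1$. Otherwise let $p$ be the highest point of $Q$ on the line with $h_j(p)=-$. By monotonicity, $q_k>p_k$ for some $k$. If $k=i$, take $z\mapsto z_i-p_i-\varepsilon$ with $\varepsilon>0$ small. If $k\neq i$, add to this a large multiple of $z_k-p_k$.

(2) A monotone Boolean function of two variables is a constant, a variable, the conjunction or the disjunction. Each of these is a threshold function with nonnegative weights. ∎

**Theorem 3.5.** *The map $\chi$ is a chirotope.*

**Proof.** The map is alternating, and its support is the family of bases of a matrix over $\mathbb F(c,\lambda)$. By [6, Theorem 3.6.2], such a map is a chirotope if it satisfies the sign conditions of all three-term Grassmann–Plücker relations.

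One relation involves six sets, obtained by adding two of four given elements to a fixed set of $r-2$ elements. It suffices to find a model fitting all six, since the relation holds in the model.

Fix $j$, and consider the points of these sets at gate $j$. If they are pairwise aligned, apply Lemma 3.4 (1). Otherwise, two of the points, $p$ and $p'$, are not aligned. By Lemma 3.3 they come from complementary pairs of the four elements, and every other point is aligned with both.

If $p$ and $p'$ differ in exactly two coordinates, all the points are corners of the rectangle they span, and Lemma 3.4 (2) applies. If they differ in more coordinates, there is no other point, and Lemma 3.4 (1) applies. The coefficients of different gates can be chosen independently, so the required model exists. ∎

Let $M_\Phi$ be the oriented matroid of $\chi$. We say that a model *realizes* a circuit or cocircuit written in the form (2.2) if it fits all the tuples occurring there.

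**Lemma 3.6.** *Given a circuit or cocircuit of $M_\Phi$ in the form (2.2), and at most one prescribed point at each gate, there is a model which realizes it and fits the prescribed points.*

**Proof.** Any two bases occurring in either formula of (2.2) differ by one exchange. Apply Lemma 3.3 and Lemma 3.4 (1). ∎

## 4 Optimal Basis and the Fixed Point

We begin with the computation of the signs.

**Proof of Theorem 2.1 (a).** Substitute $1$ for all $c_j$ and $\lambda_{ji}$. Every nonzero entry of the matrix is then a signed monomial, whose exponents have polynomially many bits.

In any minor, distinct nonzero permutation terms have distinct monomials. Indeed, the exponent of $\rho$ identifies the entries used in the perturbed rows, and a row with one nonzero entry offers no choice. The entries used in the gates are then forced, since the gates have disjoint supports. Hence we can test whether a minor vanishes, and find its leading term, by solving an assignment problem with lexicographically ordered weights.

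Apply this to $\Delta(B)$. As there is no cancellation, the leading permutation identifies the dominant $\pi$ in (3.6). Next apply it to each $D_j(\pi)$ without a gate, and to each cofactor in (3.7). This shows at which gates $B$ has a point. It also gives the sign of $\omega(B)$, and the sign and $\deg_s$ of each nonzero coordinate of each $p_j(B)$. Each factor $h_j(p_j(B))$ in (3.10) now requires one evaluation of $\Phi$. ∎

For part (b), we use the following consequence of Tarski's theorem:

$$y\in\mathbb Z^d,\quad y\leq\Phi(y)\quad\Longrightarrow\quad y\leq\hat x. \tag{4.11}$$

It holds because $\Phi(y)\in\Omega$ and $\Phi(y)\leq\Phi(\Phi(y))$.

Put $\hat x_0=0$. For each gate $j$, define a point $\hat q^j$ by

$$\hat q^j_i=\kappa^{-1}s^{N+\hat x_i-\hat x_j}\qquad(i\in I_j).$$

By (3.9), we have $h_j(\hat q^j)=+$.

**Lemma 4.1.** *In any model fitting $\hat q^1,\ldots,\hat q^d$, there is a point with $x_i=t^{\hat x_i}$ for $0\leq i\leq d$ at which all rows of $E$ are nonnegative.*

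**Proof.** In meter $(j,i)$, let $m=N+\hat x_i-\hat x_j$. Then $0\leq m\leq 2N$ and

$$a/b=\sigma_{ji}\,\theta_{ji}^{\,N-m}\,T_{ji}^m .$$

Thus $T_{ji}^m\ll a/b\ll T_{ji}^{m+1}$, and the range rows hold because $2N+1\leq2^\ell-1$.

Give all operation variables their largest values. Lemma 3.1 shows that $u_{ji}\geq\hat q^j_ix_j$. Therefore $\gamma_j\geq x_jL_j(\hat q^j)>0$. ∎

**Proof of Theorem 2.1 (b).** Fix $k$, and consider the program $(M_\Phi,g,f_k)$. A basis containing $g$ but not $f_k$ is formed by the rows of all single variables except $x_k$, together with a range row of meter $(k,0)$.

We first exclude the two alternatives in (2.3). A circuit of the first kind can be realized by a model fitting all $\hat q^j$, by Lemma 3.6. Evaluating the resulting dependency at the point of Lemma 4.1 gives a contradiction. A cocircuit of the second kind gives, in a realizing model, a point satisfying all rows with $x_0=0$ and $x_k>0$. This violates the first range row of meter $(k,0)$. Hence an optimal basis exists.

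Let $B=A\cup\{g\}$ be any optimal basis, with cocircuit $Y$ and circuit $X$. In a model realizing $Y$, let $v$ be the point at which the rows of $A$ vanish and $x_0=1$. This point satisfies all constraints. By the range rows, all $x_i(v)$ are positive. The integers

$$\xi_i=\deg_t x_i(v)=\deg_t\Delta(A,f_i)-\deg_t\Delta(A,g)\qquad(1\leq i\leq d) \tag{4.12}$$

do not depend on the realizing model. They can be computed in polynomial time as in part (a). Put $\xi_0=0$. The range rows also give

$$0\leq m_{ji}:=N+\xi_i-\xi_j<2^\ell .$$

We show that $\xi_k=\hat x_k$.

First we prove $\xi\leq\Phi(\xi)$. Suppose that $\xi_j>\Phi_j(\xi)$. The point $q$ with $q_i=\kappa s^{m_{ji}}$ then has $h_j(q)=-$. By Lemma 3.6, we can realize $Y$ by a model with $L_j(q)<0$.

At the corresponding point $v$, meter $(j,i)$ has $\deg_t(a/b)=m_{ji}$. We increase $a$ to $\max(a,\sigma_{ji}T_{ji}^{m_{ji}}b)$ and apply Lemma 3.1, which gives $u_{ji}(v)\leq q_ix_j(v)$. Consequently

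$$\gamma_j(v)\leq x_j(v)L_j(q)<0,$$

although $v$ satisfies all constraints. Thus $\xi\leq\Phi(\xi)$, and (4.11) gives $\xi_k\leq\hat x_k$.

For the reverse inequality, realize $X$ on $B\cup\{f_k\}$ by a model fitting all $\hat q^j$. By Cramer's rule, the rows in this model satisfy

$$|\Delta(A,g)|\,f_k+\sum_{e\in A}\alpha_e\,e=\pm|\Delta(A,f_k)|\,g,\qquad\alpha_e\geq0 .$$

Evaluation at the point of Lemma 4.1 gives

$$|\Delta(A,g)|\,t^{\hat x_k}\leq|\Delta(A,f_k)| .$$

The model fits both of these bases, so their determinants have the degrees used in (4.12). Hence $\hat x_k\leq\xi_k$. ∎

The two halves of this proof use different models. In general no single matrix could serve for the whole oriented matroid.

**Proposition 4.2.** *For $N=2$ and all sufficiently large $d$, some $M_\Phi$ is not realizable.*

**Proof.** Fix $y\in\Omega$, put $y_0=0$ and $x_i=t^{y_i}$, and give the operation variables of block $1$ their largest values. For each of these variables, choose a tight row bounding it above. Add $\gamma_1$, the rows $x_i$ with $i\neq1$, and the nonnegativity rows of the operation variables in the other blocks.

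The chosen tight rows express each output as $u_{1i}=\alpha_i a+\beta_i b$, with $\alpha_i,\beta_i\in K(T_{1i})$. If $\alpha_i\neq0$, the leading monomial of $\alpha_i a/b$ contains $\sigma_{1i}$. By Lemma 3.1, the leading term of $u_{1i}/b$ must therefore be that of $\beta_i$. So our rows form a basis, independent of $\Phi$, whose point at gate $1$ corresponds to $y$ under (3.9).

It follows that $M_\Phi$ determines the set $\{y\in\Omega:y_1\leq\Phi_1(y)\}$. We may take for $\Phi_1$ any monotone Boolean function of $\min(y_2,1),\ldots,\min(y_d,1)$, with the other components zero. This gives $2^{2^{d-O(\log d)}}$ different oriented matroids on $O(d^2)$ elements. Only $2^{O(n^3)}$ oriented matroids on $n$ elements are realizable [2]. ∎

## 5 Sufficiency and P-Matroids

We use the notation of [12]. The set $E_{2n}$ is divided into $n$ pairs $\{e,\bar e\}$, and $\hat E_{2n}=E_{2n}\cup\{g\}$. The vectors of an oriented matroid $M$ form the set $\mathcal F(M)$, and its covectors form $\mathcal F(M)^*$.

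A signed vector $X$ is *complementary* if all products $X_eX_{\bar e}$ vanish. It is *strictly sign-reversing* (s.s.r.) if they are all nonpositive and not all zero. It is *strictly sign-preserving* (s.s.p.) if they are all nonnegative and not all zero.

An oriented matroid on $E_{2n}$ is *sufficient* if it has no s.s.r. vector and no s.s.p. covector. A *complementary basis* is a basis consisting of one element of each pair. A *P-matroid* is an oriented matroid on $E_{2n}$ which has a complementary basis and has no nonzero vector with all $X_eX_{\bar e}\leq0$.

For $M$ on $\hat E_{2n}$, a *solution* of the OMCP is a nonnegative complementary circuit which is positive at $g$. A *dual solution* is a covector with the same properties. The two cannot both exist, by orthogonality. If $M\backslash g$ is sufficient, one of them does exist [12, Corollary 3.2]. If $M\backslash g$ is a P-matroid and $M$ has rank $n$, there is a solution [20].

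**Theorem 5.1 (Reduction to P-Matroids) :** *Let $M$ be an oriented matroid on $\hat E_{2n}$ with a given complementary basis, and suppose that $M\backslash g$ is sufficient. There is an oriented matroid $M'$ of rank $n$ on $\hat E_{2n}$ such that:*

(a) *$M'\backslash g$ is a P-matroid;*

(b) *the chirotope of $M'$ can be evaluated in polynomial time from that of $M$;*

(c) *from a solution for $M'$, a solution or a dual solution for $M$ can be computed in polynomial time.*

For a signed vector $W$ on $E_{2n}$, define $\overline W$ by $\overline W_e=W_{\bar e}$. The next lemma will supply the dual solution. For positive semidefinite matrices, it corresponds to the familiar fact that $z^TAz=0$ implies $A^Tz=-Az$.

**Lemma 5.2.** *If $W$ is a complementary vector of a sufficient oriented matroid $S$ on $E_{2n}$, then $\overline W$ is a covector of $S$.*

**Proof.** We use induction on $n$. Suppose first that every pair meets the support of $W$. If $\overline W$ is not orthogonal to a vector $Z$, we may negate $Z$ so that all $W_{\bar e}Z_e$ are nonpositive and one is negative. Then $W\circ Z$ is an s.s.r. vector, a contradiction.

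Otherwise $W_e=W_{\bar e}=0$ for some $e$. The minors $S\backslash e/\bar e$ and $S\backslash\bar e/e$ are sufficient, and $W$ restricts to a vector of both. By induction, $S$ has covectors $Y^1$ and $Y^2$ which agree with $\overline W$ outside $\{e,\bar e\}$ and satisfy $Y^1_{\bar e}=Y^2_e=0$.

If neither equals $\overline W$, then $Y^1_e$ and $Y^2_{\bar e}$ are both nonzero. One of $Y^1\circ Y^2$ and $Y^1\circ(-Y^2)$ is then s.s.p., again a contradiction. ∎

**Proof of Theorem 5.1.** Let $\{w_1,\ldots,w_n\}$ be the given basis, and put $z_i=\bar w_i$ and $M_0=M$.

To obtain $M_i$, take the lexicographic extension of $M_{i-1}$ by $p=[z_i^+,w_i^-]$ [6, Section 7.2], delete $z_i$, and rename $p$ as $z_i$. The chirotope is unchanged on tuples avoiding $z_i$, while

$$\chi_i(z_i,A)=\begin{cases}\chi_{i-1}(z_i,A)&\text{if this is nonzero,}\\-\chi_{i-1}(w_i,A)&\text{otherwise}\end{cases} \tag{5.13}$$

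for $z_i\notin A$. Put $M'=M_n$. The $w_i$ form a basis at every stage.

(a) In the $i$-th extension, before the deletion, each cocircuit $Y$ satisfies either $Y_p=Y_{z_i}\circ(-Y_{w_i})$, or $Y_p=0$ and $Y_{z_i}=Y_{w_i}$. These are the cases $p\notin A$ and $p\in A$ of (2.2). Hence the signed vector with entries $(+,-,+)$ at $(p,z_i,w_i)$, and zero elsewhere, is orthogonal to all cocircuits. So it is a vector of the extension.

We use it to eliminate $p$, successively for $i=n,\ldots,1$. This shows that if $Z'\in\mathcal F(M')$ has $Z'_{z_i}Z'_{w_i}\leq0$ for all $i$, then $\mathcal F(M)$ contains the vector $Z$ given by

$$Z_{w_i}=-Z'_{z_i}\ \text{ whenever } Z'_{z_i}\neq0,\qquad Z_e=Z'_e\ \text{ for all other } e. \tag{5.14}$$

If $Z'\neq0$ and $Z'_g=0$, then some $Z'_{z_i}$ is nonzero, because the $w_i$ are independent. The vector $Z$ is then s.s.r., contrary to sufficiency. This proves (a).

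(b) By (5.13), a tuple is a basis of $M_i$ exactly when replacing some of its elements $z_l$, $l\leq i$, by $w_l$ gives a basis of $M$. This is an independent transversal problem, and it can be decided in polynomial time by matroid intersection [11]. Thus we can tell at each stage which line of (5.13) applies. After $n$ stages, one value of $\chi_0$ gives the answer.

(c) Let $Z'$ be a solution for $M'$. We first find a circuit $W$ of $M$ which *conforms* to $Z'$, meaning that each nonzero entry of $W$ equals that of $Z'$.

It is enough to pass from a circuit $C$ of $M_i$ to a conforming circuit of $M_{i-1}$. If $C_{z_i}=0$, keep $C$. Otherwise, extend its support minus $z_i$ to a basis $D$ avoiding $z_i$. This is a basis of both $M_{i-1}$ and $M_i$. By (2.2) and (5.13), the circuit of $M_{i-1}$ in $D\cup\{z_i\}$, with the sign $C_{z_i}$ at $z_i$, conforms to $C$. All these steps take polynomial time by (b).

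The circuit $W$ is nonnegative and complementary. If $W_g=+$, it is a solution for $M$.

Suppose that $W_g=0$. By Lemma 5.2, $M$ has a covector $Y$ equal to $\overline W$ on $E_{2n}$. We compare $Y$ with the vector $Z$ of (5.14), which has $Z_g=+$.

- If $Y_{z_i}=+$, then $Z'_{w_i}=+$, so $Z_{z_i}=0$.
- If $Y_{w_i}=+$, then $Z'_{z_i}=+$, so $Z_{w_i}=-$.

The second case occurs for some $i$, since the support of $W$ is dependent. Orthogonality now forces $Y_g=+$. Thus $\overline W$, with a $+$ at $g$, is a dual solution. ∎

It remains to pass from programs to complementarity problems. This step is classical (compare [12, 20]), but we include it in the form we need.

**Lemma 5.3.** *Let $(M,g,f)$ be a program with $n$ constraints which has an optimal basis. Finding such a basis reduces in polynomial time to an OMCP on $\hat E_{2n}$ satisfying the assumptions of Theorem 5.1.*

**Proof.** Let $E_{2n}$ consist of $E_0$ and a copy $\overline{E_0}$. For every covector $Y$ and vector $X$ of $M$ with $Y_g=X_f$, form the signed vector

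$$Z_e=Y_e,\qquad Z_{\bar e}=X_e\quad(e\in E_0),\qquad Z_g=Y_g .$$

These are the vectors of an oriented matroid $\widetilde M$. Only elimination needs comment. To eliminate $g$, we eliminate on both sides. To eliminate another element, we eliminate on its side and match the resulting sign at $g$ on the other side. If $g$ does not separate the two vectors, composition does this. If it does separate them, the two compositions and elimination provide all three signs.

When $Z_g=0$, the two sides range over the vectors of two mutually dual oriented matroids on $E_0$. Hence no such $Z$ is s.s.r. or s.s.p., and the covectors of $\widetilde M\backslash g$ are the signed vectors $\overline Z$. So $\widetilde M\backslash g$ is sufficient. If $A\cup\{g\}$ is a basis of $M$ avoiding $f$, then $(E_0\setminus A)\cup\overline A$ is a complementary basis of $\widetilde M$.

Independence in $\widetilde M$ is decided by rank computations in $M$. The signs of a circuit of $\widetilde M$ are read from at most one circuit and one cocircuit of $M$. We can therefore evaluate the chirotope of $\widetilde M$ by at most $n$ exchanges, starting from the complementary basis.

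An optimal basis of the program gives a solution for $\widetilde M$, so there is no dual solution. Conversely, a solution comes from a cocircuit $Y$ and a circuit $X$ with $Y_g=X_f=+$. Extend the independent set $J=\{e\in E_0:X_e\neq0\}$ to a maximal independent subset $A$ of $\{e\in E_0:Y_e=0\}$. If $Y_f=0$, orthogonality gives $X_g=0$, so $J$ spans $f$. In all cases, then, $A$ spans the zero set of $Y$. It follows that $A\cup\{g\}$ is an optimal basis. ∎

**Proof of Corollary 2.2.** Part (a) is Theorem 2.1. Lemma 5.3 gives (b), and Theorem 5.1 then gives (c). For (d), we use the polynomial-time reduction of the OMCP for P-matroids to sink finding in an $n$-cube. It is due to Klaus [16], and it holds without any nondegeneracy assumption by [8, Corollary 16]. ∎

## 6 Concluding Remarks

Theorem 2.1 is a statement about running time, and it does not give a superpolynomial lower bound on oracle calls. Chen, Li and Yannakakis [10] showed that polynomially many evaluations suffice to approximate a fixed point of a contraction in the maximum norm, if computation is free. For unique sink orientations, Baligács, Disser and Mosis [3] have recently proved that $n^{\Omega(\log n)}$ queries are necessary. We have not been able to prove such a bound for oriented matroids. By Theorem 5.1, the question whether polynomially many queries suffice has the same answer for sufficient oriented matroids with a complementary basis as for P-matroids.

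Both conditions in (1.1) were used to make the functions $h_j$ monotone. Our proof therefore does not cover contractions that fail to preserve order, and we do not know whether they admit a similar embedding.

Finally, the proof of Theorem 3.5 uses nothing about the $h_j$ except their monotonicity, and the underlying matroid of $M_\Phi$ does not depend on $\Phi$. The same construction thus orients one representable matroid in doubly exponentially many ways, each of which can be examined one circuit at a time by linear algebra. This family may be useful for testing conjectures about pivoting in oriented matroids.
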